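# Convergence of a projection-free primal-dual dynamics without strict convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the smooth primal-dual dynamics of Ni, Qiu and Xiao can fail on a convex composite problem that the classical projected dynamics solves. If the problem has a strictly complementary KKT point, it cannot. The smooth dynamics converges globally whenever the projected one does, and an eigenvector test certifies this without strict convexity, uniqueness or a constraint qualification. Strict complementarity cannot be dropped. For problems with a unique KKT point, local asymptotic stability is also shown to imply global asymptotic stability, unless the multipliers satisfy one of finitely many integer relations. For bound constraints an exact criterion of subset-sum type is obtained. It shows that the smooth dynamics solves strictly more problems than the projected one, and that deciding its convergence is coNP-hard.

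## 1. INTRODUCTION

The projected primal-dual dynamics of Arrow, Hurwicz and Uzawa [2] converges to a Karush–Kuhn–Tucker (KKT) point when the cost is strictly convex [6, 12]. Many costs, including linear ones and underdetermined least squares, are curved in only some directions or in none, and the dynamics may then oscillate forever. These oscillations are well understood. Holding and Lestas [14] proved that the limiting trajectories solve a linear differential equation, and You, Liu and Mallada [21] formulated convergence as an observability property.

A parallel line of work keeps the multipliers positive by a smooth multiplicative law instead of a projection; see Dürr and Ebenbauer [10]. Ni, Qiu and Xiao [17] combined the proximal augmented Lagrangian (PAL) of [7] with the mirror ascent law
$$\dot\lambda_i=\frac{\lambda_i}{1+\eta_i\lambda_i}\,g_i(x).$$
Their second theorem asserts convergence without strict convexity of the cost. It relies on strong concavity of the PAL in all multipliers [17, Lemma 4.1], but the PAL is affine in $\lambda$, and the assertion fails for a scalar linear program (Example 5.1). Thus both dynamics fail on some convex problems. This raises the question studied here: *does removing the projection lose convergence on any problem where the projected dynamics has it?*

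The difficulty is that the limiting trajectories of a mirror dynamics solve a nonlinear conservative system, which can be chaotic, as observed for zero-sum games in [19]. Wang and Chizat [20] showed that partial curvature generically gives convergence of descent-ascent flows, and they also treated entropic geometries. Their analysis uses the Jacobian and is local. For dissipative Lotka–Volterra systems, graph reduction rules give global information [9], but they depend on sparsity of the interactions. To our knowledge, no global counterpart of the linear theory in [14] has been available for mirror ascent.

The contributions are as follows.

- Firstly, under strict complementarity, the projection-free dynamics converges globally whenever the projected dynamics with gains $1/\eta_i$ converges (Theorem 4.3). The resulting test gives a global version, for this dynamics, of the generic result of [20]. The test matrix does not come from the linearization. It describes the dynamics at infinitely large multipliers, which the trajectories never visit.
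- Secondly, if the KKT point is unique and its multipliers avoid finitely many hyperplanes, then local asymptotic stability implies global asymptotic stability (Theorem 4.5). This includes the purely multiplicative case $\eta=0$.
- Lastly, for orthogonal active constraints, convergence is characterized exactly (Theorem 4.7). The dynamics can converge although both its linearization and the projected dynamics oscillate, and recognizing when it does is coNP-hard (Corollary 4.8).

Section 2 collects the algebraic tools and Section 3 states the problem. Section 4 contains the convergence analysis. Examples are given in Section 5, and Section 6 concludes.

## 2. Preliminaries

Vector inequalities $\succ,\succeq,\preceq$ are componentwise. Standard convex analysis is taken from [18]. For a proper closed convex function $\varphi$ and $\mu>0$, the Moreau envelope $\varphi_\mu$ has the Lipschitz gradient
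$$\nabla\varphi_\mu(v)=(v-y)/\mu\in\partial\varphi(y),\qquad y=\operatorname{prox}_{\mu\varphi}(v).$$
In particular, $\nabla\varphi_\mu(y+\mu w)=w$ if and only if $w\in\partial\varphi(y)$.

A *Nash* manifold or function is one that is both real analytic and semialgebraic. Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and every semialgebraic set is a finite disjoint union of connected Nash manifolds [5].

A *degree* on a field $Q\supset\mathbb C$ is a map $\deg:Q\to\mathbb Q\cup\{-\infty\}$ that equals $-\infty$ only at $0$, vanishes on $\mathbb C\setminus\{0\}$, and satisfies
$$\deg(\phi\psi)=\deg\phi+\deg\psi,\qquad \deg(\phi+\psi)\le\max\{\deg\phi,\deg\psi\}.$$
The last relation is an equality when the two degrees differ. The next two lemmas use classical arguments, and proofs are included for completeness.

**Lemma 2.1.** *Let $R=\mathbb C[p_1,\dots,p_N]$ be an integral domain with fraction field $Q$, and let $\psi\in R\setminus\mathbb C$. There is a degree on $Q$ such that $\deg\psi>0$, $\deg p_j\le1$ for all $j$, and every $\mathbb C$-linear derivation $D$ of $Q$ satisfies*
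$$\deg D\phi\le\deg\phi+\max_j\deg Dp_j-1\qquad(\phi\in Q).\tag{2.1}$$

**Proof:** Apply graded Noether normalization [11, Chapter 13] to the projective closure of the variety of $R$, taking the equation of the hyperplane at infinity as one of the linear parameters. This gives algebraically independent linear combinations $u_1,\dots,u_k$ of the $p_j$ such that each $p_j$ satisfies an equation
$$p^l+c_1(u)p^{l-1}+\dots+c_l(u)=0,\tag{2.2}$$
where $c_i$ is a polynomial of total degree at most $i$.

Write $u_1=1/\tau$ and $u_j=\sigma_j/\tau$ for $j\ge2$. Then $\mathbb C(u)$ lies in the field $L$ of Puiseux series in $\tau$ over the algebraic closure of $\mathbb C(\sigma)$. The field $L$ is algebraically closed. On it put $\deg=-\operatorname{ord}_\tau$, which agrees with total degree on $\mathbb C[u]$.

The minimal polynomial of $\psi$ over $\mathbb C(u)$ has coefficients in $\mathbb C[u]$, and they are not all constant. Hence it has a root of positive degree in $L$. Embed $Q$ in $L$ over $\mathbb C(u)$, sending $\psi$ to this root. Equation (2.2) gives $\deg p_j\le1$.

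The derivations $\tau\partial_\tau$ and $\partial_{\sigma_j}$ act termwise on $L$ and do not raise the degree. Therefore
$$\partial_{u_1}=-\tau\Big(\tau\partial_\tau+\sum_{j\ge2}\sigma_j\partial_{\sigma_j}\Big),\qquad \partial_{u_j}=\tau\partial_{\sigma_j}\quad(j\ge2)$$
lower it by at least one. Finally, $D=\sum_j(Du_j)\partial_{u_j}$ on $Q$, because both sides agree on $\mathbb C(u)$ and $Q$ is algebraic over $\mathbb C(u)$. This proves (2.1). ∎

The second lemma is an elementary case of the transcendence results of Ax [3].

**Lemma 2.2.** *Let $u_0,\dots,u_k$ be Nash functions on a connected Nash manifold, with $u_1,\dots,u_k>0$ and $u_0=\sum_{i\ge1}c_i\ln u_i$ for real constants $c_i$. Then $u_0$ is constant. If the $c_i$ are linearly independent over $\mathbb Q$, then every $u_i$ is constant.*

**Proof:** It suffices to work along a Nash arc. There the $u_i$ extend to meromorphic functions on one compact Riemann surface, and $du_0=\sum c_i\,du_i/u_i$. The right side has at most simple poles, whereas a pole of $u_0$ gives a multiple pole of $du_0$. So $u_0$ is constant. Taking residues gives $\sum c_i\operatorname{ord}u_i=0$ at every point. Under the independence assumption no $u_i$ has a pole, so each is constant. ∎

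## 3. Problem formulation

Consider the composite problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+\varphi(Tx)\qquad\text{subject to}\quad g(x)\preceq0,\quad Bx=b,\tag{3.1}$$
where $g=(g_1,\dots,g_r)^\top$ and the matrices $T$ and $B$ are arbitrary.

**Assumption 1.** The functions $f$ and $g_i$ are convex with locally Lipschitz gradients. The function $\varphi$ is proper, closed and convex.

A KKT point is a point $z=(x,\lambda,\nu,w)$ satisfying
$$\begin{gathered}\nabla f(x)+T^\top w+\sum_i\lambda_i\nabla g_i(x)+B^\top\nu=0,\qquad w\in\partial\varphi(Tx),\\ Bx=b,\qquad g(x)\preceq0,\qquad\lambda\succeq0,\qquad\lambda^\top g(x)=0.\end{gathered}\tag{3.2}$$

**Assumption 2.** Some KKT point is strictly complementary, that is, $\lambda_i-g_i(x)>0$ for all $i$.

Every solvable linear program satisfies Assumption 2, by the Goldman–Tucker theorem.

The KKT points form a convex product set $X^*\times Y^*$ of solutions and multipliers. Fix $z^*$ in its relative interior and put $P=\{i:\lambda_i^*>0\}$. For $i\notin P$, the multiplier $\lambda_i$ vanishes on all of $Y^*$. Hence $g_i<0$ at some solution, and convexity gives $g_i(x^*)<0$.

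Let $a_i=\nabla g_i(x^*)$. Let $A$ be the matrix with rows $a_i^\top$, $i\in P$, followed by the rows of $B$. Write $\Lambda=(\lambda_P,\nu)$ for the corresponding multipliers. Define
$$C=\{d:\ \nabla f(x^*+d)=\nabla f(x^*),\ \ \nabla g_i(x^*+d)=a_i\ (i\in P),\ \ w^*\in\partial\varphi(Tx^*+Td)\}.$$
Each condition says that a convex function is minimized, so $C$ is closed and convex, and $0\in C$. From (3.2),
$$d\in C\cap\ker A\ \text{ and }\ g_i(x^*+d)\le0\ \ (i\notin P)\quad\Longrightarrow\quad x^*+d\in X^*.\tag{3.3}$$
Finally, put
$$F=\operatorname{span}(C\cap-C),\qquad K=F\cap\operatorname{range}A^\top .$$
The space $F$ consists of the *flat directions*: those along which $f$, $\varphi\circ T$ and the $g_i$, $i\in P$, are affine near $x^*$. The set $C$ contains a neighbourhood of $0$ in $F$. For a quadratic program, $F$ is the kernel of the Hessian.

The following assumption is not needed for the main result, Theorem 4.3.

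**Assumption 3.** The KKT point is unique.

It implies that $A$ has full row rank, since otherwise $\Lambda^*$ could be perturbed within $\ker A^\top$.

## 4. Optimization dynamics and convergence analysis

### 4.1. The dynamics and its undamped motions

For $\mu>0$ and $\eta\succeq0$, the projection-free dynamics of [17] is
$$\begin{aligned}\dot x&=-\nabla f(x)-T^\top\nabla\varphi_\mu(Tx+\mu w)-\sum_i\lambda_i\nabla g_i(x)-B^\top\nu,\\ \dot\lambda_i&=\frac{\lambda_i}{1+\eta_i\lambda_i}\,g_i(x),\qquad \dot\nu=Bx-b,\qquad \dot w=\mu\nabla\varphi_\mu(Tx+\mu w)-\mu w.\end{aligned}\tag{4.1}$$
For $\eta\succ0$, the *projected dynamics* is obtained by replacing the equation for $\lambda_i$ with
$$\eta_i\dot\lambda_i=g_i(x)\ \text{ if }\lambda_i>0,\qquad \eta_i\dot\lambda_i=\max\{g_i(x),0\}\ \text{ if }\lambda_i=0.\tag{4.2}$$
This amounts to deleting the entropy from the mirror function $\frac{\eta_i}2\lambda_i^2+\lambda_i\ln\lambda_i$ of [17].

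With $e=x-x^*$, consider the Bregman distance
$$V=\tfrac12\|e\|^2+\tfrac12\|\nu-\nu^*\|^2+\tfrac12\|w-w^*\|^2+\sum_i\Big[\tfrac{\eta_i}2(\lambda_i-\lambda_i^*)^2+\lambda_i-\lambda_i^*-\lambda_i^*\ln\frac{\lambda_i}{\lambda_i^*}\Big],$$
where the logarithmic term is omitted if $\lambda_i^*=0$. This is essentially the Lyapunov function of [17]. It vanishes only at $z^*$ and has compact sublevel sets in
$$\mathcal D=\{z:\lambda\succeq0,\ \lambda_P\succ0\}.$$
Stability of $z^*$ is always understood relative to $\mathcal D$.

**Lemma 4.1.** *Under Assumption 1, $V$ is nonincreasing along (4.1), and so is the analogous function centred at any other KKT point. Under Assumption 2, every point with $\dot V=0$ satisfies*
$$e\in C,\qquad \lambda_i=0\ \ (i\notin P),\qquad \dot w=0,\qquad w\in\partial\varphi(Tx^*).\tag{4.3}$$

**Proof:** Let $y=\operatorname{prox}_{\mu\varphi}(Tx+\mu w)$ and $\xi=\nabla\varphi_\mu(Tx+\mu w)\in\partial\varphi(y)$. Then $\dot w=Tx-y=\mu(\xi-w)$. Put
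$$\Delta_i(p,q)=g_i(p)-g_i(q)-\nabla g_i(q)^\top(p-q)\ge0.$$
The $i$-th bracket in $V$ has derivative $(\lambda_i-\lambda_i^*)g_i(x)$. Using only (3.2) at $z^*$, one obtains
$$\begin{aligned}-\dot V={}&e^\top[\nabla f(x)-\nabla f(x^*)]+(\xi-w^*)^\top(y-Tx^*)+\|\dot w\|^2/\mu\\&+\sum_i\big[\lambda_i\Delta_i(x^*,x)+\lambda_i^*\Delta_i(x,x^*)-\lambda_ig_i(x^*)\big].\end{aligned}\tag{4.4}$$
Every term is nonnegative, which proves the first claim.

Suppose that all terms vanish. Then $\dot w=0$, so $y=Tx$ and $\xi=w$. Each of the first two terms is the sum of the gaps in two subgradient inequalities. Their vanishing gives $\nabla f(x)=\nabla f(x^*)$, $w^*\in\partial\varphi(Tx)$ and $w\in\partial\varphi(Tx^*)$. For $i\in P$, $\Delta_i(x,x^*)=0$ gives $\nabla g_i(x)=a_i$. For $i\notin P$, $g_i(x^*)<0$ gives $\lambda_i=0$. ∎

In particular, trajectories in $\mathcal D$ exist for all $t\ge0$ and stay in compact subsets of $\mathcal D$.

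Let $\hat\Lambda$ be the $\Lambda$-component of a KKT point, with $\hat\lambda_P\succ0$. The conditions (4.3) lead to the reduced system
$$\dot e=-A^\top(\Lambda-\hat\Lambda),\qquad \dot\lambda_i=\frac{\lambda_i}{1+\eta_i\lambda_i}\,a_i^\top e\ \ (i\in P),\qquad\dot\nu=Be.\tag{4.5}$$
It conserves the $(e,\Lambda)$-part of $V$, centred at $(0,\hat\Lambda)$. Hence its solutions with $\lambda_P\succ0$ are analytic on $\mathbb R$ and stay in compact subsets of $\{\lambda_P\succ0\}$. We call such a solution an *undamped motion* if it is nonconstant and $e(t)\in K$ for all $t$.

**Lemma 4.2.** *Let Assumptions 1 and 2 hold.*

*(1) If there is no undamped motion, every trajectory of (4.1) with $\lambda(0)\succ0$ converges to a KKT point.*

*(2) Let Assumption 3 hold as well. If there is no undamped motion, $z^*$ is globally asymptotically stable. If undamped motions pass arbitrarily close to $(0,\Lambda^*)$, then $z^*$ is not locally asymptotically stable.*

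**Proof:** (1) Let $\Omega$ be the $\omega$-limit set of the trajectory. Since $V$ is constant on $\Omega$, (4.3) holds there. Let $\pi$ be a weak limit point of the measures $t^{-1}\int_0^t\delta_{z(s)}\,ds$ as $t\to\infty$. Its support $\Sigma$ is a nonempty forward invariant subset of $\Omega$. Put $\bar e=\int e\,d\pi\in C$.

We first show that $e\in F$ on $\Sigma$. The function $g_i(x(t))$ is the derivative of $\ln\lambda_i+\eta_i\lambda_i$, which is bounded above for all $i$ and bounded for $i\in P$. The multiplier $\nu$ is also bounded. Hence $A\bar e=0$, and Jensen's inequality gives $g_i(x^*+\bar e)\le\int g_i\,d\pi\le0$. By (3.3), $x^*+\bar e\in X^*$.

KKT points are equilibria, so Lemma 4.1 gives $X^*-x^*\subset C$. As $x^*$ is relatively interior to $X^*$, we get $-\varepsilon\bar e\in C$ for some $\varepsilon>0$. Moreover, the mean $\bar e$ is relatively interior to the convex hull of the values of $e$ on $\Sigma$. So for each such value $e$, the origin is a convex combination of $e$ and a point of $C$, with both weights positive. Thus a negative multiple of $e$ lies in $C$, and $e\in F$.

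Now take an orbit in $\Sigma$. Along it $w$ is constant and $\dot e=-\nabla f(x^*)-T^\top w-A^\top\Lambda$. Let $(\hat e,\hat\Lambda)$ be a limit point of the time averages of $(e,\Lambda)$. Boundedness gives
$$A\hat e=0,\qquad \nabla f(x^*)+T^\top w+A^\top\hat\Lambda=0,\qquad\hat\lambda_P\succ0.$$
Thus $(\hat\Lambda,w)$, completed by zeros, lies in $Y^*$, and $(e-\hat e,\Lambda)$ solves (4.5). Since $\dot e\in\operatorname{range}A^\top$, we have $e-\hat e\in K$ for $t\ge0$, and for all $t$ by analyticity. By hypothesis this solution is constant. So every point of $\Sigma$ has its multipliers in $Y^*$ and has $e\in F\cap\ker A$.

For small $d\in F\cap\ker A$, (3.3) gives $x^*+d\in X^*$. The Lyapunov functions centred at $x^*$ and at $x^*+d$, with the same multipliers, are both constant on $\Omega$. Their difference shows that $d^\top e$ is constant on $\Omega$. Hence $e=\bar e$ on $\Sigma$, and $\Sigma$ consists of KKT points. The Lyapunov function centred at one of them is nonincreasing and tends to zero along a subsequence. Therefore the trajectory converges to that point.

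(2) Lyapunov stability follows from Lemma 4.1. If $\lambda_i(0)=0$ for some $i\notin P$, delete these constraints. They are inactive at $x^*$, so by convexity the KKT point remains unique, and $A$ and $K$ are unchanged. Part (1) then gives convergence.

An undamped motion that passes close to $(0,\Lambda^*)$ stays close to it, so $e(t)\in C$. Completed by $w=w^*$ and $\lambda_i=0$ for $i\notin P$, it solves (4.1) with $V$ equal to a positive constant. ∎

### 4.2. Comparison with the projected dynamics

For $\eta\succ0$, put $E=\operatorname{diag}(\eta_P,I)$ and
$$J=A^\top E^{-1}A=\sum_{i\in P}\eta_i^{-1}a_ia_i^\top+B^\top B.$$

**Theorem 4.3.** *Let Assumptions 1 and 2 hold and let $\eta\succ0$.*

*(1) If $J$ has no eigenvector in $K$, then every trajectory of (4.1) with $\lambda(0)\succ0$ converges to a KKT point.*

*(2) If $J$ has an eigenvector in $K$, then the projected dynamics has nonconstant periodic orbits arbitrarily close to $z^*$.*

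*Consequently, if the projected dynamics converges from all initial states near $z^*$, then (4.1) converges to a KKT point from every initial state with $\lambda(0)\succ0$.*

**Proof:** (1) By Lemma 4.2, it suffices to exclude an undamped motion $(e,\Lambda)$. Suppose one exists. Some component $\psi$ of $e$ is nonconstant, since otherwise boundedness would give $Ae=0$ and $\Lambda$ would be constant too.

Let $p_1,\dots,p_N$ be the components of $(e,\Lambda)$. They are analytic functions of $t$, so they generate an integral domain over $\mathbb C$. By (4.5), its fraction field $Q$ is closed under $D=d/dt$. Take the degree given by Lemma 2.1, so that $\deg\psi>0$.

We first show that $D$ does not raise the degree. Put $\delta=\max_j\deg Dp_j-1$, suppose that $\delta>0$, and let $p_j$ attain the maximum. By (2.1),
$$1+\delta=\deg Dp_j\le\deg p_j+\delta,$$
so $\deg p_j=1$. There are two cases.

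- If $p_j$ is a component of $e$ or $\nu$, then $Dp_j$ is affine in $p$, so $\deg Dp_j\le1$.
- If $p_j=\lambda_i$, then $\deg(1+\eta_i\lambda_i)=1$ because $\eta_i>0$. Hence $\deg D\lambda_i=\deg(a_i^\top e)\le1$.

Both contradict $\delta>0$. Thus $\deg D\phi\le\deg\phi$ for all $\phi\in Q$.

It follows that the complex vector space $\mathcal O=\{\phi\in Q:\deg\phi\le0\}$ is closed under $D$ and contains every $\dot\lambda_i/\lambda_i$. Let $\zeta$ be the vector with entries $\dot\lambda_i/\lambda_i$, $i\in P$, followed by zeros. System (4.5) gives $E\dot\Lambda=Ae-\zeta$, and therefore
$$\ddot e=-Je+A^\top E^{-1}\zeta .$$
Let $\Pi$ be an $n\times n$ matrix with kernel $K$, so that $\Pi e=0$. The identity
$$\Pi J^{k+1}e=-D^2(\Pi J^ke)+\Pi J^kA^\top E^{-1}\zeta$$
shows by induction that all entries of all the vectors $\Pi J^ke$ lie in $\mathcal O$.

The space $\bigcap_{k\ge0}\ker\Pi J^k$ is contained in $K$ and is invariant under the symmetric matrix $J$. By hypothesis it is zero. So the rows of the matrices $\Pi J^k$ span $\mathbb R^n$, and every component of $e$ lies in $\mathcal O$. This contradicts $\deg\psi>0$.

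(2) Let $Jd=\omega^2d$ with $0\ne d\in K$. We may take $\omega>0$, because $d\in\operatorname{range}A^\top$. For small $\varepsilon$, set
$$x=x^*+\varepsilon d\cos\omega t,\qquad\Lambda=\Lambda^*+\varepsilon\omega^{-1}E^{-1}Ad\sin\omega t,\qquad w=w^*,$$
and $\lambda_i=0$ for $i\notin P$. Along this curve $e\in C$, $\lambda_P\succ0$, and $g_i(x)<0$ for $i\notin P$. Substitution shows that it solves the projected dynamics. ∎

**Remark 4.4.** One curved direction is generically enough. Fix $\eta$ and a subspace $F\ne\mathbb R^n$. If $A$ has independent standard Gaussian entries, the positive eigenvalues of $J$ are almost surely simple, and each eigendirection is uniformly distributed. So the test in (1) holds for almost every $A$.

The test has the same form as the local criterion of [20, Theorem 2.1]. However, the linearization of (4.1) contains the gains $\lambda_i^*/(1+\eta_i\lambda_i^*)$, whereas $J$ contains their limits $1/\eta_i$ at infinity. The proof reaches infinity through the complex Zariski closure of a bounded orbit. Its key step is an algebraic analogue of Nevanlinna's lemma on the logarithmic derivative.

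### 4.3. From local to global stability

The next result allows $\eta_i=0$ and also applies when the test of Theorem 4.3 fails.

**Theorem 4.5.** *For each $n$ there is an integer $N(n)$ with the following property. Let Assumptions 1–3 hold and let $\eta\succeq0$. Suppose that $\sum_{i\in P}k_i\lambda_i^*\ne0$ for every nonzero integer vector $k$ with all $|k_i|\le N(n)$. If $z^*$ is locally asymptotically stable for (4.1), then it is globally asymptotically stable.*

**Proof:** Here $\hat\Lambda=\Lambda^*$, and $V$ denotes the conserved function of (4.5). Let $Z$ be the set of states $(e,\Lambda)$ with $\lambda_P\succ0$ whose orbits satisfy $\Pi e\equiv0$. It consists of $p^*=(0,\Lambda^*)$ and the undamped motions.

By analyticity, $Z$ is defined by the vanishing of all iterated derivatives of $\Pi e$ along the rational vector field (4.5). Finitely many of them suffice, by Hilbert's basis theorem. So $Z$ is semialgebraic and closed in $\{\lambda_P\succ0\}$. By Lemma 4.2(2), it is enough to exclude the following situation:
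$$p^*\text{ is isolated in }Z\quad\text{and}\quad Z'=Z\setminus\{p^*\}\ne\emptyset.\tag{4.6}$$

Suppose first that the $\lambda_i^*$, $i\in P$, are linearly independent over $\mathbb Q$, and that (4.6) holds. Then $V$ attains a positive minimum on $Z'$. Partition $Z'$ into finitely many Nash manifolds. The critical set of $V$ on each is semialgebraic, because $\nabla V$ is rational. Partition these critical sets into finitely many connected Nash manifolds. On each piece $V$ is constant. Since $V$ is a polynomial minus $\sum\lambda_i^*\ln\lambda_i$, Lemma 2.2 shows that $\lambda_P$ is constant on each piece.

Hence $\lambda_P$ takes finitely many values on the minimizers of $V$ in $Z'$. The orbit of a minimizer consists of minimizers, so $\lambda_P$ is constant along it and $a_i^\top e\equiv0$ for $i\in P$. Averaging the first equation of (4.5) and using the row rank of $A$ gives $\lambda_P=\lambda_P^*$. Halving $e$ and $\nu-\nu^*$ now produces an undamped motion with a smaller value of $V$, a contradiction.

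To obtain $N(n)$, translate $\nu^*$ to zero and regard $(A,\Pi,\eta_P,\lambda_P^*)$ as parameters. They are subject only to $A$ having full row rank, $\ker\Pi\subset\operatorname{range}A^\top$, $\eta_P\succeq0$ and $\lambda_P^*\succ0$. Hilbert's theorem applies jointly in states and parameters. Therefore the set $\mathcal B$ of those $\lambda_P^*$ for which (4.6) holds for some choice of the other parameters is semialgebraic.

We have shown that $\mathcal B$ is covered by the countably many hyperplanes with integer normals. By Baire's theorem and analyticity, a connected Nash manifold in $\mathcal B$ lies in a single such hyperplane. So finitely many of them cover $\mathcal B$. Since $A$ has at most $n$ rows, there are finitely many cases for each $n$, and we take $N(n)$ to bound the entries of all the normals that occur. ∎

### 4.4. An exact criterion for orthogonal constraints

For orthogonal constraints, (4.5) splits into planar oscillators
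$$\dot v=\alpha-\ell,\qquad\dot\ell=\frac{\ell v}{1+\beta\ell},\qquad \ell>0,\tag{4.7}$$
with parameters $\alpha>0$ and $\beta\ge0$. The solutions of a harmonic oscillator span a space of dimension two. The next lemma shows that (4.7) behaves very differently. Related independence theorems for Lotka–Volterra and Poizat equations were proved by model theory in [8, 13]; the proof below does not use them.

**Lemma 4.6.** *Let $(v_i,\ell_i)$, $1\le i\le k$, be nonconstant solutions of (4.7) with parameters $(\alpha_i,\beta_i)$. If $v_1,\dots,v_k$ are linearly dependent, then $(\alpha_i,\beta_i,v_i,\ell_i)=(\alpha_j,\beta_j,v_j,\ell_j)$ for some $i\ne j$.*

**Proof:** The $i$-th system has the first integral
$$H_i=G_i-\alpha_i\ln\ell_i,\qquad G_i=\tfrac12v_i^2+\tfrac{\beta_i}2(\ell_i-\alpha_i)^2+\ell_i .$$
It is strictly convex with compact sublevel sets. So nonconstant solutions are periodic, and the least period $\tau_i(H_i)$ is an analytic function of $H_i$. This function is unbounded, because $\dot v_i<\alpha_i$ while the amplitude of $v_i$ tends to infinity with $H_i$.

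Each $v_i$ has mean zero, being the derivative of $\ln\ell_i+\beta_i\ell_i$. Also, $v_i$ and $\ell_i$ are algebraically independent. Otherwise some arc of the orbit would be a Nash curve, and Lemma 2.2 would make $\ell_i$ constant.

Pass to a minimal dependent subfamily, so that $\sum c_iv_i=0$ with $k\ge2$ and all $c_i\ne0$. Let $\Gamma\subset\mathbb R^{2k}$ be the joint orbit, $D$ the joint vector field, and $X$ the real Zariski closure of $\Gamma$. By analyticity $X$ is irreducible. Some point of $\Gamma$ is nonsingular in $X$, and it has a neighbourhood $U\subset X$ that is a connected Nash manifold.

A rational function on $X$ vanishes along $\Gamma$ if and only if it vanishes on a nonempty open subset of $U$. Consequently $D$ is tangent to $U$, and all the functions $D^j\sum c_iv_i$ vanish on $U$. Thus the solutions starting at any point of $U$ satisfy the same linear relation. After shrinking $U$, this relation remains minimal, since the Gram determinants on $[0,1]$ of the proper subfamilies remain nonzero.

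Periodic functions with mean zero and incommensurable periods have no Fourier frequency in common. By minimality, $\tau_2(H_2)/\tau_1(H_1)$ is therefore rational at every point of $U$. By continuity it is a constant $q$.

Algebraic independence gives $dv_i\wedge d\ell_i\ne0$ on a dense open subset of $U$. Choose a connected semialgebraic open set $U'\subset U$ on which, for $i=1,2$, this holds and $\tau_i'(H_i)\ne0$. On $U'$,
$$dH_2=\rho\,dH_1,\qquad \rho=q\,\tau_1'(H_1)/\tau_2'(H_2)\ne0.$$
The first formula shows that $\rho$ is a rational function on $X$, since both differentials are rational. The second shows that $D\rho=0$. Hence $\rho$ is constant along $\Gamma$, and so on $U'$.

It follows that $H_2-\rho H_1$ is constant on $U'$. By Lemma 2.2, $G_2-\rho G_1$ is constant, and $\ell_2=\kappa\ell_1^\gamma$ with $\kappa>0$ and $\gamma=\rho\alpha_1/\alpha_2$. Applying $D$ to the logarithm of the last identity gives
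$$v_2=\sigma v_1,\qquad\sigma=\gamma\,\frac{1+\beta_2\kappa\ell_1^\gamma}{1+\beta_1\ell_1}.\tag{4.8}$$

On $U'$ the pair $(v_1,\ell_1)$ ranges over an open subset of the plane. So the coefficient of $v_1^2$ in $G_2-\rho G_1$ vanishes. This gives $\sigma^2=\rho$, and $\sigma$ is a nonzero constant. Applying $D$ to $v_2=\sigma v_1$ gives
$$\alpha_2-\kappa\ell_1^\gamma=\sigma(\alpha_1-\ell_1),$$
whence $\gamma=1$, $\kappa=\sigma$ and $\alpha_2=\sigma\alpha_1$. Now (4.8) reads $\sigma(1+\beta_1\ell_1)=1+\beta_2\sigma\ell_1$, so $\sigma=1$ and $\beta_1=\beta_2$. Thus the parameters agree, and $(v_1,\ell_1)=(v_2,\ell_2)$ on $U'$ and hence along $\Gamma$. ∎

**Theorem 4.7.** *Let Assumptions 1–3 hold and let $\eta\succeq0$. Suppose that there are no equality constraints and that the $a_i$, $i\in P$, are pairwise orthogonal. Put $\alpha_i=\|a_i\|^2\lambda_i^*$ and $\beta_i=\eta_i/\|a_i\|^2$. For (4.1), the following are equivalent.*

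*(a) The point $z^*$ is globally asymptotically stable.*

*(b) The point $z^*$ is locally asymptotically stable.*

*(c) There is no nonempty set $S\subset P$ such that $(\alpha_i,\beta_i)$ is the same for all $i\in S$ and*
$$d_S=\sum_{i\in S}\frac{a_i}{\|a_i\|^2}\in F.$$

**Proof:** On $\operatorname{range}A^\top$, write $e=\sum v_ia_i/\|a_i\|^2$ and put $\ell_i=\|a_i\|^2\lambda_i$. Then (4.5) becomes the product of the systems (4.7) with parameters $(\alpha_i,\beta_i)$.

Clearly (a) implies (b). Suppose that (c) fails for a set $S$. Give all oscillators in $S$ the same small nonconstant solution $(v,\ell)$, and leave the others at rest. Then $e=v\,d_S\in K$, so (b) fails by Lemma 4.2(2).

Suppose that (a) fails. By Lemma 4.2(2) there is an undamped motion. Group its nonconstant oscillators into classes $S$ with identical parameters and identical solutions. Then $e(t)=\sum_Sv_S(t)d_S$, so $\sum_Sv_S(t)\,\Pi d_S=0$. The functions $v_S$ are linearly independent by Lemma 4.6. Hence every $d_S$ lies in $K$, and (c) fails. ∎

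Consider in particular, for a matrix $M$, the problem
$$\text{minimize}\ \ \tfrac12\|Mx\|^2-\mathbf 1^\top x\qquad\text{subject to}\quad x\preceq0.\tag{4.9}$$

**Corollary 4.8.** *Let all $\eta_i$ equal a fixed number $\eta_0\ge0$. The KKT point of (4.9) is locally, or equivalently globally, asymptotically stable for (4.1) if and only if no nonempty set of columns of $M$ sums to zero. Deciding this is coNP-hard, even when all entries of $M$ lie in $\{0,1,-1\}$.*

**Proof:** The cost is positive at every feasible $x\ne0$, so the unique KKT point has $x^*=0$ and $\lambda^*=\mathbf 1$. Here $A=I$ and $F=\ker M$, and Theorem 4.7 gives the criterion.

Given nonempty subsets of a finite set, let the columns of $M$ be their incidence vectors together with $-\mathbf 1$. A nonempty set of columns sums to zero exactly when it consists of the last column and an exact cover. The exact cover problem is NP-complete [15]. ∎

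**Remark 4.9.** Hardness of asymptotic stability is known for general cubic vector fields [1] and for quadratic ones [4]. Corollary 4.8 concerns one fixed optimization algorithm, applied to convex quadratic programs whose solution is known in advance. By contrast, the test of Theorem 4.3 is a rank computation for these problems.

## 5. Examples

**Example 5.1 (failure for a linear program).** Minimize $-x$ subject to $x\le0$, with $\varphi=0$. The cost is convex, $\nabla\varphi$ is Lipschitz, and the constraint gradient is nonzero. The pair $(x,\lambda)$ obeys (4.7) with $\alpha=1$ and $\beta=\eta$. So every nonconstant trajectory with $\lambda(0)>0$ is periodic, as in the cycling of mirror dynamics in bilinear games [16]. The small cycles persist for any $\varphi$ that vanishes near the origin. This contradicts the second theorem of [17].

**Example 5.2 (the comparison is strict).** In (4.9) take $M=(1,\dots,1)$, $n\ge2$, and all $\eta_i=\eta_0>0$. Then $J=I/\eta_0$, so the projected dynamics has periodic orbits, and so does the linearization of (4.1). Nevertheless (4.1) converges globally, by Corollary 4.8.

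Rationality of the gains is essential in Theorem 4.3. Take $M=(1,-1)$ and distinct $\eta_1,\eta_2>0$, so that the test holds. Modify the second gain smoothly near $\lambda_2=1$, so that it agrees there with the first. The limits at infinity are unchanged, but small cycles with $x_1=x_2$ appear.

**Example 5.3 (distributed optimization).** In the network formulation of [17, Section 5], each agent holds a copy of the decision variable and its own constraints. The function $\varphi$ is the indicator of $\{0\}$, and $\ker T$ is the consensus subspace. Hence $F\subset\ker T$. The matrix $J$ is block diagonal, with one block $J_j$ built from the equality and active inequality constraints of agent $j$.

Under Assumptions 1 and 2, Theorem 4.3 gives global convergence provided that no $d\ne0$ and $\omega>0$ satisfy $J_jd=\omega^2d$ for all agents at once. The local costs may all be linear.

**Example 5.4 (Assumption 2 cannot be dropped).** For any $\eta\succ0$, consider
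$$\text{minimize}\ \ -x_1+\tfrac12x_2^2\qquad\text{subject to}\quad x_1\le0,\quad x_1+x_2\le0.$$
The unique KKT point is $x^*=0$, $\lambda^*=(1,0)$. The constraint gradients are independent, but the second constraint is active with zero multiplier. Both dynamics have
$$\dot x_1=1-\lambda_1-\lambda_2,\qquad\dot x_2=-x_2-\lambda_2.$$

The projected dynamics converges globally. Indeed,
$$W=\tfrac12\big(\|x\|^2+\eta_1(\lambda_1-1)^2+\eta_2\lambda_2^2\big)$$
satisfies $\dot W\le-x_2^2$. Limit sets of this dynamics are invariant [6, 14], and $W$ is constant on each. Along an orbit in a limit set, $x_2=0$. Hence $\lambda_2=0$, and then $x_1\le0$ by (4.2). So $\lambda_1$ is nonincreasing, and its limit is $1$ because $x_1$ is bounded. Then $x_1$ is nondecreasing, and its limit is $0$ because $\lambda_1$ converges. Thus $W=0$ on the limit set.

The dynamics (4.1) does not converge globally. Start it at $x=(1,0)$, $\lambda=(1,\varepsilon)$ with $0<\varepsilon\le1$. Identity (4.4) gives $\dot V=-x_2^2$, so $\lambda_1$ is bounded uniformly in $\varepsilon$. Also $x_2\le0$, and
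$$\frac d{dt}\big(\ln\lambda_2+\eta_2\lambda_2-\ln\lambda_1-\eta_1\lambda_1\big)=x_2 .$$
With $q(t)=\int_0^tx_2\,ds$, this gives $\lambda_2\le c\,\varepsilon\exp q$, where $c$ does not depend on $\varepsilon$. Multiplying the equation for $x_2$ by $x_2$ and integrating yields
$$\int_0^\infty x_2^2\,dt\le\int_0^\infty\lambda_2\,(-\dot q)\,dt\le c\,\varepsilon .$$
Hence $V(t)\ge\frac12-c\,\varepsilon$ for all $t$. For small $\varepsilon$ the trajectory stays away from the KKT point.

## 6. Conclusions

For convex composite problems with a strictly complementary KKT point, replacing the projection by the mirror ascent law of [17] never destroys convergence and sometimes creates it. The comparison rests on the gain $\lambda/(1+\eta\lambda)$ being rational with a finite nonzero limit at infinity, which identifies a role for the quadratic part of the mirror function. The logarithm in that function gives the passage from local to global stability and the exact criterion for orthogonal constraints.

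No convergence rates are obtained here. An exact criterion for nonorthogonal constraints is also not given; by Corollary 4.8, any such criterion is coNP-hard to evaluate.
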